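\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\op}{{\rm op}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\one}{\mathbf 1}
\newcommand{\hpi}{{\hat\pi}}
\newcommand{\pis}{{\pi^\star}}
\newcommand{\hQ}{{\hat Q}}
\newcommand{\Qs}{{Q^\star}}
\newcommand{\ty}{\tilde y}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
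\DeclareMathOperator{\Tr}{Tr}
\newcommand{\proofstep}[1]{\par\medskip\noindent{\small\underline{\textbf{\textit{#1}}}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Aligning Point Clouds Shell by Shell:\\ Short Proofs of the Informational Results\\ for the Procrustes-Wasserstein Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the planted Procrustes-Wasserstein problem, one observes $n$ Gaussian points in $\R^d$ together with a rotated, shuffled and noisy copy of them. Even, Ganassali, Maier and Massouli\'e showed that for $d\ll\log n$, a noise level $\sigma\ll d^{-1/2}$ allows one to estimate the rotation, and the relabeling in transport cost. We give a short proof of their theorem. We sum the directions of the points inside thin concentric shells. This turns each cloud into a list of \emph{labeled} vectors, and one singular value decomposition aligns the two lists. The analysis consists of one expectation and of the Hoeffding and Hanson-Wright inequalities, and the estimator runs in polynomial time. We also give a one-page proof of a sharper form of their high-dimensional theorem on maximum likelihood.
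\end{abstract}

\section{Introduction}

Two sets of word embeddings, or two scans of an object, may describe the same items in different orders and in different frames. If either the order or the frame is known, the other is easy to find. The difficulty is to find both.

\citet{even24} study this question in the following planted model. Let $X=(x_1,\ldots,x_n)$ and $Z=(z_1,\ldots,z_n)$ be $d\times n$ matrices whose $2n$ columns are independent with law $\cN(0,I_d)$. One observes $X$ and $Y=(y_1,\ldots,y_n)$, where
\begin{equation}\label{eq:model}
y_i=\Qs x_{\pis(i)}+\sigma z_i\,,\qquad i\in[n]\,.
\end{equation}
The permutation $\pis$ and the orthogonal matrix $\Qs$ are unknown, and $\sigma>0$ is given. They obtain two informational theorems, one on each side of $d\asymp\log n$. The low-dimensional one has by far the longer proof and is our main subject. We prove both from textbook inequalities alone.

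\begin{itemize}
\item[$(i)$] In low dimensions (Theorem~\ref{thm:low}), we reduce the estimation of $\Qs$ to a Procrustes problem with \emph{known} labels. The objective is then linear in the unknown matrix, which makes it easy both to analyse and to optimize.
\item[$(ii)$] In high dimensions (Theorem~\ref{thm:high}), we measure the errors on $\pis$ and on $\Qs$ by a single trace, and bound them together.
\end{itemize}

\subsection{Discussion and related work}

Write $X_\pi=(x_{\pi(1)},\ldots,x_{\pi(n)})$. The maximum likelihood (ML) estimators in model \eqref{eq:model} are
\begin{equation}\label{eq:ML}
(\hpi,\hQ)\in\argmin_{(\pi,Q)\in\cS_n\times\cO(d)}\norm{QX_\pi-Y}_F\,.
\end{equation}
For fixed $\pi$, the minimum over $Q$ is given by a singular value decomposition (SVD) \citep{schonemann66}. For fixed $Q$, the minimum over $\pi$ is a linear assignment problem (LAP) \citep{kuhn55}.

\emph{The original proofs.} In low dimensions, \citet{even24} count the points of each cloud in randomly directed cones, and minimize the discrepancy between the counts over a net of $\cO(d)$. Their analysis bounds the expected loss from above and from below through the geometry of intersecting cones. It then proves concentration over a two-level sample of directions, and tunes five parameters. Eight auxiliary lemmas are used. We keep their insight that the \emph{fluctuations} of the empirical measures reveal $\Qs$. Our regions, however, are invariant under $\cO(d)$, so that no intersection of rotated regions has to be estimated. We know of no other proof of their low-dimensional theorem. In high dimensions, they extract a set of disjoint mismatched pairs, and treat $\hQ$ by a separate transfer lemma. Both steps disappear here.

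\emph{Recovering the labels.} For $d\ll\log n$, \citet{wang22} show that almost exact recovery of $\pis$ is possible if $\sigma\ll n^{-1/d}$, and that this is essentially necessary. Our proof of Theorem~\ref{thm:high} borrows two ideas from them: the Laplace transform of $\norm{QX_\pi-X}_F^2$, and nets localized around $\Qs$. A convexity inequality replaces their computation in terms of cycles and eigenvalue phases. For $d\gg\log n$, \citet{niu26} and \citet{wanghu26} recover $\pis$ under much larger noise than Theorem~\ref{thm:high} allows. They use other estimators than \eqref{eq:ML}, and their recovery guarantees do not reach the noise levels of Theorem~\ref{thm:low}, at which the labels themselves are in general lost.

\emph{Statistics of unlabeled samples.} Registering two clouds in closed form from first moments with invariant weights is a known device in computer vision; see the universal manifold embedding of \citet{efraim22}. Our estimator belongs to this family. The fact that sums of features of two shuffled samples stay correlated underlies the work on the broken sample problem \citep{bai05,jiao25}. What we add is a choice of weights suited to model \eqref{eq:model}, and its analysis.

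\subsection{Problem setting and metrics of performance}

\emph{Notations.} We write $\cS_n$ for the permutations of $[n]$ and $\cO(d)$ for the orthogonal group. The Euclidean, Frobenius and operator norms are $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_\op$, and $\langle G,H\rangle=\Tr(G^\top H)$ for matrices. The constants $C,C_i,c_i$ are positive and numerical.

\emph{Performance metrics.} As in \citet{even24}, we use the overlap, the transport cost and the Frobenius loss:
\[
\ov(\pi,\pi')=\frac1n\sum_{i=1}^n\one_{\{\pi(i)=\pi'(i)\}}\,,\quad
c^2(\pi,\pi')=\frac1n\norm{X_\pi-X_{\pi'}}_F^2\,,\quad
\ell^2(Q,Q')=\norm{Q-Q'}_F^2\,.
\]
A blind guess makes $c^2$ and $\ell^2$ about $2d$ on average. We often use that
\begin{equation}\label{eq:trace}
\norm{Q-I_d}_F^2=2(d-\Tr Q)\leq 4d\qquad\text{for all }Q\in\cO(d)\,.
\end{equation}

\emph{Organization of the rest of the paper.} Section~\ref{sec:info} states the results and defines the estimator, whose cost is given in Section~\ref{sec:comp}. Complete proofs are in the appendices.

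\section{Informational results}\label{sec:info}

\subsection{High dimensions}

\begin{theorem}\label{thm:high}
Let $d\geq2\log n$. With probability at least $1-2e^{-2d^2}$, the ML estimators \eqref{eq:ML} satisfy
\begin{equation}\label{eq:high}
\max\Big(1-\ov(\hpi,\pis)\,,\ \frac{\ell^2(\hQ,\Qs)}{4d}\Big)\leq\max\Big(60\sigma^2\,,\ 10^4\,\frac dn\Big)\,.
\end{equation}
\end{theorem}

This implies both bounds of \citet[Theorem~1]{even24}, and removes from them all the terms that contain $\log n$. The proof, in Appendix~\ref{app:high}, views a pair $(\pi,Q)$ as one orthogonal map of $\R^{d\times n}$. The probability that this map nearly fixes $X$ is bounded in terms of its trace alone.

\subsection{Low dimensions}

\begin{theorem}\label{thm:low}
There are numerical constants $C_1,C_2,C_3>0$ with the following property. Let $\delta_0\in(0,1)$ and $n\geq C_3d$, and suppose that
\[
\sigma\leq C_1\delta_0^2d^{-1/2}\qquad\text{and}\qquad\log n\geq C_2\,d\log(1/\delta_0)\,.
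\]
Then there are estimators $\hpi,\hQ$ such that, with probability at least $1-5e^{-d^2/\delta_0}$,
\begin{equation}\label{eq:low}
\frac{c^2(\hpi,\pis)}{2d}\leq\delta_0\qquad\text{and}\qquad\frac{\ell^2(\hQ,\Qs)}{2d}\leq\delta_0\,.
\end{equation}
If the noise condition is relaxed to $\sigma\leq C_1\delta_0d^{-1/2}$, then \eqref{eq:low} can still be achieved with probability at least $1-5e^{-d^2}$.
\end{theorem}

The first assertion is \citet[Theorem~2]{even24}. The probability is implicit there, and their appendix gives $1-6e^{-C_4d^2}$ for the bound on $\hQ$. If $d\ll\log n$ and $\sigma\ll d^{-1/2}$, we may let $\delta_0\to0$ slowly. Both losses are then $o(d)$ with probability tending to one, even when $d$ is bounded.

\begin{remark}
The condition $n\geq C_3d$ is a much weaker form of the standing assumption $d\ll\log n$ under which \citet{even24} work. For each fixed $\delta_0$, it follows from the other hypotheses once $n$ is large. After enlarging $C_2$, it follows from them for all $n$ and all $\delta_0\leq1/2$.\footnote{Without any such condition, no failure probability of order $e^{-C_4d^2}$ is possible. Take $n=2$, $\delta_0=2^{-1/(C_2d)}$ and $\Qs$ Haar distributed. Given $X$, $Z$ and $\Qs X$, any estimator satisfies $\Tr(\hQ^\top\Qs)\leq2+\Tr(WO)$, where $O$ is Haar on $\cO(d-2)$ and $W$ is fixed with $d-4\leq\norm W_F^2\leq d-2$. Such a trace tends in law to $\cN(0,1)$ as $d\to\infty$ \citep{ddn03}. Hence $\ell^2(\hQ,\Qs)>2d$ with probability bounded away from zero.}
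\end{remark}

The idea is that $\Qs$ preserves norms, and that the noise changes them very little. A spherical shell therefore contains largely the same items in both clouds. The sum of their directions is a random vector, and the two clouds give correlated versions of it, up to $\Qs$. With $K$ shells we get $K$ pairs of vectors whose correspondence is known. They carry $Kd$ numbers for about $d^2$ unknowns, so one expects a relative squared error of order $d/K$.

Formally, fix an integer $K\geq1$, let $h=d/K$, and define the shells and their Gaussian masses
\[
\cR_k=\big\{v\in\R^d:\ d+(k-1)h\leq\norm v^2<d+kh\big\}\,,\qquad p_k=\P(x_1\in\cR_k)\,,\qquad k\in[K]\,.
\]
For $v\in\R^d$, let $f(v)$ be the $d\times K$ matrix whose $k$-th column is $\sqrt{d/p_k}\;v/\norm v$ if $v\in\cR_k$, and zero otherwise. Then $f(Qv)=Qf(v)$ for all $Q\in\cO(d)$; in particular $f$ is odd. Moreover, the $dK$ entries of $f$ are orthonormal functions under $\cN(0,I_d)$. Let $\ty_i=y_i/\sqrt{1+\sigma^2}$, which is standard Gaussian. The \emph{shell estimator} is defined by
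\begin{equation}\label{eq:shell}
M=\frac1{nK}\Big(\sum_{i=1}^nf(\ty_i)\Big)\Big(\sum_{j=1}^nf(x_j)\Big)^{\!\top}\,,\qquad\hQ\in\argmax_{Q\in\cO(d)}\,\langle Q,M\rangle\,.
\end{equation}
Theorem~\ref{thm:shell} in Appendix~\ref{app:low} confirms the rate $d/K$ for this estimator, and gives Theorem~\ref{thm:low} whenever $d\leq2\log n$. The hypotheses of Theorem~\ref{thm:low} allow $d>2\log n$ only when $\delta_0$ is close to $1$, and that case follows from Theorem~\ref{thm:high}.

\subsection{From $\Qs$ to $\pis$}

Given $\hQ$, the relabeling is estimated by a LAP, as in \citet{even24}. The next lemma, proved in Appendix~\ref{app:QtoP}, plays the role of their Lemma~2.

\begin{lemma}[From $\hQ$ to $\hpi$]\label{lem:QtoP}
Let $d\leq n$ and $r\geq\sigma\sqrt d$. With probability at least $1-e^{-nr^2/8}-e^{-nd/2}$, for every $Q\in\cO(d)$ with $\ell^2(Q,\Qs)\leq r^2$, every
\begin{equation}\label{eq:LAP}
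\hpi\in\argmin_{\pi\in\cS_n}\norm{QX_\pi-Y}_F
\end{equation}
satisfies $c^2(\hpi,\pis)\leq100r^2$.
\end{lemma}

\section{Computational aspects}\label{sec:comp}

The weights $p_k$ are increments of the $\chi^2_d$ distribution function. Given these, $M$ is computed in $O(nd+Kd^2)$ operations, since each point contributes to at most one column. An SVD $M=U\Sigma V^\top$ gives $\hQ=UV^\top$ in $O(d^3)$ operations, and \eqref{eq:LAP} takes $O(n^3)$ more. For $d\leq2\log n$, Theorem~\ref{thm:low} is thus achieved in polynomial time, with no search over a net of $\cO(d)$.

\section*{Conclusion}

In low dimensions, the norms of the points provide enough labels to turn the estimation of $\Qs$ into an ordinary Procrustes problem. In high dimensions, one trace controls both errors of the ML estimators. We make no claim that the noise conditions are optimal, and we do not address the conical estimator or the Ping-Pong algorithm of \citet{even24}.

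\appendix

\section{Useful results}\label{app:useful}

We use four standard facts. See \citet[Chapters 2, 5 and 6]{wainwright19} for the first three and \citet{rv13} for the last.

\begin{itemize}
\item[(F1)] \emph{Nets.} For any norm on $\R^N$, every subset of the unit ball contains an $\eps$-net of itself with at most $(1+2/\eps)^N$ points.
\item[(F2)] \emph{Gaussian concentration.} If $g$ is standard Gaussian and $F$ is $L$-Lipschitz, then $\P(F(g)>\E F(g)+u)\leq e^{-u^2/(2L^2)}$ for $u>0$. Also, $\E\norm X_\op\leq\sqrt n+\sqrt d$.
\item[(F3)] \emph{Hoeffding.} An average of $n$ independent variables with values in $[-b,b]$ is further than $u$ from its mean with probability at most $2e^{-nu^2/(2b^2)}$.
\item[(F4)] \emph{Hanson-Wright.} If $\xi$ is uniform on $\{\pm1\}^n$, $\Gamma\in\R^{n\times n}$ and $u>0$, then
\[
\P\big(|\xi^\top\Gamma\xi-\Tr\Gamma|>u\big)\leq2\exp\Big(-c_0\min\big(u^2/\norm\Gamma_F^2\,,\ u/\norm\Gamma_\op\big)\Big)\,.
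\]
\end{itemize}

For $r>0$, let
\[
\cT_r=\big\{H\in\R^{d\times d}:\ \norm H_F\leq r,\ \norm H_\op\leq2\big\}\,.
\]
This set contains $Q-I_d$ for every $Q\in\cO(d)$ with $\norm{Q-I_d}_F\leq r$. It is the unit ball of a norm, and all nets below are taken for that norm. The function $X\mapsto\sup_{H\in\cT_r}\norm{HX}_F$ is $2$-Lipschitz and at most $r\norm X_\op$. Hence, for $d\leq n$, (F2) shows that the event
\begin{equation}\label{eq:G}
\cG_r=\big\{\forall H\in\cT_r,\ \norm{HX}_F\leq3r\sqrt n\big\}\qquad\text{satisfies}\qquad\P(\cG_r^c)\leq e^{-nr^2/8}\,.
\end{equation}

In all the proofs we relabel the $x_i$ and multiply the $y_i$ by $(\Qs)^\top$. The solutions of \eqref{eq:ML}, \eqref{eq:shell} and \eqref{eq:LAP} transform accordingly and keep the same losses. We may thus assume that $\pis$ is the identity, $\Qs=I_d$ and $Y=X+\sigma Z$.

\section{Proof of Lemma~\ref{lem:QtoP}}\label{app:QtoP}

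By \eqref{eq:G} and (F2), both $\cG_r$ and $\norm Z_F\leq2\sqrt{nd}$ hold with the stated probability. The triangle inequality and the optimality of $\hpi$ then give
\[
\norm{X_\hpi-X}_F=\norm{QX_\hpi-QX}_F\leq2\norm{QX-Y}_F\leq2\norm{(Q-I_d)X}_F+2\sigma\norm Z_F\,,
\]
which is at most $6r\sqrt n+4\sigma\sqrt{nd}\leq10r\sqrt n$. \qed

\section{Proof of Theorem~\ref{thm:high}}\label{app:high}

The left side of \eqref{eq:high} is at most $1$, so we may assume $n>10^4d$.

\proofstep{Step 1: one trace for both errors.}
Given $(\pi,Q)$, let $U$ be the orthogonal map $X\mapsto QX_\pi$ of $\R^{d\times n}$, and let $\Delta=\Delta(\pi,Q)=\Tr(I-U)$. If $\pi$ moves $k$ points, then $\Tr U=(n-k)\Tr Q$. By \eqref{eq:trace},
\begin{equation}\label{eq:Delta}
\Delta=kd+\frac{n-k}2\norm{Q-I_d}_F^2\geq\max\Big(kd\,,\ \frac n4\norm{Q-I_d}_F^2\Big)\,.
\end{equation}
It therefore suffices to prove that $\Delta(\hpi,\hQ)\leq\max(60\sigma^2nd,10^4d^2)$.

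\proofstep{Step 2: a fixed pair.}
The eigenvalues $\mu_j$ of $(I-U)^\top(I-U)=2I-U-U^\top$ lie in $[0,4]$ and sum to $2\Delta$. By convexity, $25^{\mu/4}\leq1+6\mu$ on $[0,4]$. Hence
\[
\E\,e^{-3\norm{QX_\pi-X}_F^2}=\prod_j(1+6\mu_j)^{-1/2}\leq25^{-\Delta/4}\,,
\]
and Markov's inequality gives
\begin{equation}\label{eq:smallball}
\P\big(\norm{QX_\pi-X}_F^2\leq\Delta/12\big)\leq(e/25)^{\Delta/4}\leq e^{-0.55\Delta}\,.
\end{equation}

\proofstep{Step 3: all pairs.}
Fix an integer $m>10^4d^2$ and consider the pairs with $m-1<\Delta\leq m$. By \eqref{eq:Delta}, $\pi$ moves at most $m/d$ points, which leaves at most $n^{m/d}\leq e^{m/2}$ permutations. Also by \eqref{eq:Delta}, $Q-I_d\in\cT_r$ with $r=2\sqrt{m/n}$. For each $\pi$, (F1) gives a $\frac1{400}$-net of the set of corresponding $Q$, contained in that set and of size at most $801^{d^2}$. By \eqref{eq:G} and \eqref{eq:smallball}, except with probability
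\[
e^{-m/2}+e^{m/2}\,801^{d^2}e^{-0.55(m-1)}\leq e^{-m/25}\,,
\]
the event $\cG_r$ holds and $\norm{QX_\pi-X}_F^2\geq(m-1)/12$ at all the points of these nets. On $\cG_r$, replacing $Q$ by its nearest net point moves $QX_\pi$ by at most $3r\sqrt n/400=6\sqrt m/400$. All the pairs under consideration then satisfy
\[
\norm{QX_\pi-X}_F\geq\sqrt{\frac{m-1}{12}}-\frac{6\sqrt m}{400}\geq\sqrt{\frac m{14}}\,.
\]
Summing the failure probabilities over $m$, we get that with probability at least $1-e^{-2d^2}$,
\begin{equation}\label{eq:rigid}
\Delta(\pi,Q)\leq\max\big(14\norm{QX_\pi-X}_F^2\,,\ 10^4d^2\big)\qquad\text{for all }(\pi,Q)\,.
\end{equation}

\proofstep{Step 4: conclusion.}
By optimality, $\norm{\hQ X_\hpi-X}_F\leq2\norm{Y-X}_F=2\sigma\norm Z_F$. By (F2) and $n>10^4d$, we have $\norm Z_F\leq1.03\sqrt{nd}$ with probability at least $1-e^{-2d^2}$. Since $14\cdot4\cdot1.03^2<60$, the result follows from \eqref{eq:rigid}. \qed

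\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

We first bound the error of the shell estimator, and then choose $K$.

\begin{theorem}[Shell estimator]\label{thm:shell}
There is a numerical constant $C\geq1$ such that the following holds. If $d\leq2\log n$ and $K\leq\min\big(n^{1/30},\sqrt d/(100\sigma)\big)$, then the estimator \eqref{eq:shell} satisfies
\[
\P\big(\ell^2(\hQ,\Qs)>Ct/K\big)\leq3e^{-t}\qquad\text{for all }t\geq d^2\,.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:shell}}

Let $r^2=Ct/K$. By \eqref{eq:trace} we may assume $r^2<4d$, so that $K>Ct/(4d)\geq Cd/4$. Taking $C$ large, we thus have $h\leq1/4$, $t\leq K^2$ and $r\geq16/K$, and $K$ exceeds any prescribed constant. The true pairs $i=j$ contribute to $M$ the matrix
\[
D=\frac1{nK}\sum_{i=1}^nf(\ty_i)f(x_i)^\top\,.
\]
We compute $\E D$, then compare $D$ with $\E D$, and finally $M$ with $D$.

\proofstep{Step 1: the mean.}
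We claim that $\E D=\lambda I_d$ with $\lambda\geq1/4$. Drop the index $i$, and let $\theta$ be the angle between $x$ and $\ty$. The law of $(x,\ty)$ is invariant under $\cO(d)$, so $\E D$ commutes with $\cO(d)$ and equals $\lambda I_d$ for some $\lambda$. Taking traces,
\[
\lambda=\frac1K\sum_{k=1}^K\E\big[\cos\theta\;\one_{\{\ty\in\cR_k\}}\bigm|x\in\cR_k\big]\,.
\]
Given $x$ with $d\leq\norm x^2\leq2d$, and since $\sigma\sqrt d\leq h/100$, we have
\begin{align*}
\E_z\big|\norm\ty^2-\norm x^2\big|&\leq2\sigma\norm x+\sigma^2(d+\norm x^2)\leq3\sigma\sqrt d\leq0.03\,h\,,\\
\E_z[1-\cos\theta]&=\frac12\,\E_z\Big\Vert\frac x{\norm x}-\frac y{\norm y}\Big\Vert^2\leq\frac{2\,\E_z\norm{x-y}^2}{\norm x^2}\leq2\sigma^2\,.
\end{align*}
The density $\varphi(s)\propto s^{d/2-1}e^{-s/2}$ of $\norm x^2$ satisfies $-1\leq(\log\varphi)'\leq0$ on $[d,2d]$. So, given $x\in\cR_k$, the value $\norm x^2$ lies in the middle half of its interval with probability at least $e^{-h}/2\geq1/3$. When it does, Markov's inequality gives $\ty\in\cR_k$ with probability at least $0.88$. Therefore $\lambda\geq0.88/3-2\sigma^2\geq1/4$.

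\proofstep{Step 2: the true pairs.}
Stirling's formula gives $\varphi(d)\geq c_1/\sqrt d$. Since $(1-\log2)/2<1/6$ and $d\leq2\log n$,
\[
p:=\min_kp_k\geq h\varphi(2d)=h\,2^{d/2-1}e^{-d/2}\varphi(d)\geq c_2he^{-d/6}\geq c_2hn^{-1/3}\,.
\]
Let $\Phi,\Psi\in\R^{dK\times n}$ have as $i$-th columns the matrices $f(x_i)$ and $f(\ty_i)$, read column by column. Let $\cE$ be the event that every entry of $\Phi\Phi^\top/n$, $\Psi\Psi^\top/n$ and $\Psi\Phi^\top/n$ is within $1/(dK)$ of its mean. Each such entry is an average of $n$ independent terms bounded by $d/p$. By (F3), $n^{1/3}\geq K^{10}$ and $d\leq K$,
\[
\P(\cE^c)\leq6d^2K^2\exp\Big(-\frac{np^2}{2d^4K^2}\Big)\leq6K^4e^{-c_2^2K^4/2}\leq e^{-K^2}\leq e^{-t}\,.
\]
The first two matrices have mean $I_{dK}$ by orthonormality, and each entry of $D$ is an average of $K$ entries of the third. Hence, on $\cE$,
\begin{equation}\label{eq:E}
\norm\Phi_\op^2\leq2n\,,\qquad\norm\Psi_\op^2\leq2n\,,\qquad\norm{D-\lambda I_d}_F\leq1/K\leq r/16\,.
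\end{equation}

\proofstep{Step 3: the other pairs.}
Multiply each pair $(x_i,\ty_i)$ by an independent uniform sign $\xi_i$. This preserves the law of the sample. Since $f$ is odd, it leaves $\cE$ and $D$ unchanged, and for any $H\in\cT_r$ it turns $\langle H,M-D\rangle$ into
\[
\xi^\top\Gamma\xi-\Tr\Gamma\,,\qquad\text{where}\quad\Gamma=\frac1{nK}\Psi^\top(I_K\otimes H)\Phi\,.
\]
On $\cE$, \eqref{eq:E} gives $\norm\Gamma_F\leq2r/\sqrt K$ and $\norm\Gamma_\op\leq4/K$. By (F4), the displayed quantity then exceeds $r^2/32$ with probability over $\xi$ at most $2e^{-c_3Kr^2}$, which is at most $2e^{-3t}$ for $C$ large. By (F1), $\cT_r$ has a $\frac12$-net of size at most $5^{d^2}\leq e^{2t}$. The supremum of a linear form over $\cT_r$ is at most twice its maximum over this net. So, with probability at least $1-3e^{-t}$, both $\cE$ and $\sup_{H\in\cT_r}\langle H,M-D\rangle\leq r^2/16$ hold. Together with \eqref{eq:E}, this yields
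\begin{equation}\label{eq:uniform}
\langle H,M-\lambda I_d\rangle\leq r^2/8\qquad\text{for all }H\in\cT_r\,.
\end{equation}

\proofstep{Step 4: conclusion.}
Suppose that $s:=\norm{\hQ-I_d}_F>r$. Then $H=\frac rs(\hQ-I_d)$ belongs to $\cT_r$, and $\langle H,M\rangle\geq0$ by the optimality of $\hQ$. By \eqref{eq:trace},
\[
\langle H,M-\lambda I_d\rangle\geq\lambda\,\frac rs\,(d-\Tr\hQ)=\frac{\lambda rs}2>\frac{r^2}8\,.
\]
Thus \eqref{eq:uniform} forces $\ell^2(\hQ,\Qs)\leq r^2$. \qed

\subsection{Choosing the number of shells}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Take $C_1=1/(5100\,C)$, $C_2\geq100$, and $C_3$ large. Let $t=d^2/\delta_0$ for the first assertion and $t=d^2$ for the second. In both cases the hypotheses give
\[
\sigma\leq C_1\delta_0d^{3/2}/t\qquad\text{and}\qquad\delta_0^{-2}\leq n^{1/(50d)}\,.
\]
Let $r^2=\delta_0d/50$. We first find $\hQ$ such that $\ell^2(\hQ,\Qs)\leq r^2$ with probability at least $1-3e^{-t}$.

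If $d\leq2\log n$, use the shell estimator with $K=\lceil Ct/r^2\rceil\leq51Ct/(\delta_0d)$. Then $\sigma K\leq\sqrt d/100$, and $K\leq102\,Cn^{1/50}\log n\leq n^{1/30}$ because $n\geq C_3$. So Theorem~\ref{thm:shell} applies.

If $d>2\log n$, then $\delta_0\geq1/2$, so $t\leq2d^2$. By Theorem~\ref{thm:high}, the ML estimator satisfies $\ell^2(\hQ,\Qs)\leq4d\max(60C_1^2,10^4/C_3)\leq d/100\leq r^2$ with the required probability.

In both cases $\sigma\sqrt d\leq C_1\delta_0\leq r$. Also $n\delta_0^2\geq400d$ for $C_3$ large, so that $nd/2\geq nr^2/8\geq t$. Define $\hpi$ by \eqref{eq:LAP} with $Q=\hQ$. Outside a further event of probability at most $2e^{-t}$, Lemma~\ref{lem:QtoP} gives $c^2(\hpi,\pis)\leq100r^2=2\delta_0d$. This proves \eqref{eq:low} with probability at least $1-5e^{-t}$.
\end{proof}

\end{document}
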